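\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Err}{\operatorname{Err}}

\title{Recovering Low-Rank Trajectories by Alternating Least Squares from a Random Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether alternating least squares, the iteration behind the sparse orthonormal approximation (SOAP) method, finds the underlying trajectories from a Gaussian random start. The trajectories of $n$ subjects lie on a grid of $d\le n$ times, and each value is observed independently with probability $m/d$. The iteration uses no covariance estimate, penalty, truncation or sample splitting. Suppose that the rank is known and that the rank, coherence, condition number and noise level are bounded. We prove that the iteration succeeds with high probability when $m\ge\exp(C\sqrt{\log d})$ and $m\ge(\log n)^C$. Its error falls geometrically to order $\sigma/\sqrt m$, where $\sigma$ is the noise level. In particular, it completes such a $d\times d$ matrix from $d^{1+o(1)}$ noiseless entries. We also prove that no power of a logarithm can replace the condition on $m$. If $n\ge d^3$ and $(\log n)^{100}\le m\le\exp\{(\log d)^{1/11}\}$, there are bounded, noiseless trajectories of rank one on which the iteration is trapped forever with probability tending to one, although the data determine them exactly.
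\end{abstract}

\section{Introduction}

Functional principal component analysis describes a sample of curves by a few common functions and a few scores for each subject. This description is especially useful in longitudinal studies. A subject may be measured at only a small fraction of the possible times, and the common functions allow the rest of the trajectory to be filled in.

The standard route to these functions goes through the covariance. The PACE method of Yao, M\"uller and Wang (2005) pools pairs of observations, estimates the covariance function and takes its eigenfunctions. The accuracy of such estimates is studied by Hall, M\"uller and Wang (2006), Zhou, Wei and Yao (2022) and Yan and Yao (2026). Likelihood methods of reduced rank were developed by James, Hastie and Sugar (2000) and Peng and Paul (2009).

Nie, Yang and Cao (2018) proposed to dispense with the covariance. Their SOAP method starts from an unspecified initial function. It fits the scores by least squares, refits the functions by least squares, and repeats. Their theory concerns a global minimizer of the loss. For the iteration, they observe that the loss does not increase. This leaves open whether the method finds the trajectories. The loss is not convex, and its minimization is NP-hard in general, even with one component (Gillis and Glineur, 2011).

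On a grid, this iteration is alternating least squares for matrix completion. The guarantees of Jain, Netrapalli and Sanghavi (2013) and Hardt (2014) use a spectral start and fresh observations at each iteration. Sun and Luo (2016) reuse the observations, but keep a spectral start and add a penalty. Penalized objectives are known to have no spurious local minima (Ge, Jin and Zheng, 2017). The results we know for the unmodified iteration without a spectral start concern rank one. Gamarnik and Misra (2016) treat positive matrices with a positive start. Lee and St\"oger (2023) treat a random start with Gaussian linear measurements in place of observed entries, and Chandrasekher, Lou and Pananjady (2022) treat a related Gaussian model with fresh observations. For a different algorithm, gradient descent from a small start, completion of symmetric matrices is analyzed by Kim and Chung (2023) and Ma and Fattahi (2024).

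Our objective is to find how many observations per curve the unmodified iteration needs when it starts at random. We work with $n$ subjects, a grid of $d\le n$ times, and on average $m$ randomly placed observations per subject. There are two results.

First, for incoherent and well-conditioned trajectories of any fixed, known rank, with a bounded noise level, it is enough that $m$ exceed $\exp(C\sqrt{\log d})$ and a power of $\log n$. To our knowledge, this is the first global convergence theorem for randomly started alternating least squares in matrix completion.

Second, a condition of this unusual kind is necessary. When $n\ge d^3$, the iteration can fail throughout the range $(\log n)^{100}\le m\le\exp\{(\log d)^{1/11}\}$, even without noise and with one component. Thus, for $n=d^3$, the number of observations per curve beyond which success is guaranteed is smaller than every power of $d$ and larger than every power of $\log d$.

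The proofs use several known ideas. Leave-one-out sequences were applied to iterative matrix completion by Ma, Wang, Chi and Chen (2020) and Ding and Chen (2020). Sign symmetry was used to study a random start by Chen, Chi, Fan and Ma (2019). The harm done by the diagonal of a sampled Gram matrix is familiar from spectral methods for unbalanced matrices (Florescu and Perkins, 2016; Cai et al., 2021). For the first result we combine leave-one-out sequences with a globally Lipschitz version of the iteration, controlled in two norms. For the second we introduce a potential function which shows that the iteration builds large spikes before it detects the signal.

Section 2 gives the model and Section 3 the algorithm. Section 4 states the theorems and the lemmas behind them. Section 5 applies the first theorem to matrix completion, and Section 6 concludes. All proofs are in the supplementary material that follows.

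\section{Functional Empirical Components on a Grid}

Let $t_1,\ldots,t_d$ be the possible observation times, and let $X$ be the $n\times d$ matrix with entries $X_{ij}=x_i(t_j)$. The trajectories $x_i$ are treated as fixed, so no distribution is assumed for their scores. We write $|\cdot|$ for the Euclidean or Frobenius norm.

\begin{assumption}\label{a1}
For some $B\ge2$ we have $X=U\Sigma W^T$, where $U$ is $n\times r$, $W$ is $d\times r$, and $U^TU/n=W^TW/d=I_r$. The matrix $\Sigma$ is diagonal, with diagonal entries in $[1/B,B]$. The rows $u_i$ of $U$ and $w_j$ of $W$ satisfy $|u_i|,|w_j|\le B$.
\end{assumption}

The columns of $W$ are the eigenfunctions of the uncentered second moment of the trajectories. Nie, Yang and Cao (2018) call them the functional empirical components (FECs). The single number $B$ controls the rank, which is at most $B^2$, as well as the coherence and the condition number. It may grow with $d$.

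We observe $y_{ij}=X_{ij}+\epsilon_{ij}$ when $\omega_{ij}=1$, and we put $\Omega_i=\{j:\omega_{ij}=1\}$.

\begin{assumption}\label{a2}
We have $n\ge d\ge3$. The variables $\omega_{ij}$ and $\epsilon_{ij}$ are all independent. Each $\omega_{ij}$ is Bernoulli with mean $p=m/d$. For some $0\le\sigma\le B$, each $\epsilon_{ij}$ has mean zero, has variance at most $\sigma^2$, and satisfies $|\epsilon_{ij}|\le\sigma\log n$.
\end{assumption}

Normal errors are covered as well. Replacing by zero those that exceed $\sigma\log n$ in size changes the data with probability at most $2n^2e^{-(\log n)^2/2}$.

The scores $\hat\alpha_i\in\mathbb R^r$ and the component values $v_j\in\mathbb R^r$ are fitted under the loss
\begin{equation}\label{loss}
\sum_{i=1}^n\sum_{j\in\Omega_i}(y_{ij}-\hat\alpha_i^Tv_j)^2 .
\end{equation}
The recovered trajectories are $\widehat X_{ij}=\hat\alpha_i^Tv_j$. We measure their error over the whole grid:
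\[
\Err(\widehat X)=\Big\{\frac1{nd}\sum_{i,j}(\widehat X_{ij}-X_{ij})^2\Big\}^{1/2}.
\]

\section{Alternating Least Squares Method}

\subsection{Estimating the FECs}

The rank $r$ is taken as known.
\begin{enumerate}[Step I:]
\item Start from $v_j=\xi_j$, where the $\xi_j$ are independent $N(0,I_r)$ vectors, independent of the data.
\item Holding the $v_j$ fixed, minimize \eqref{loss} over the scores.
\item Holding the scores fixed, minimize \eqref{loss} over the $v_j$.
\item Return to Step II.
\end{enumerate}
If a minimizer is not unique, we take the one of least norm. Each execution of Step II or Step III is a \emph{half-step}, and $\widehat X^{(k)}$ is the fit after $k$ half-steps. When the minimizers are unique, the fit depends only on the column space of the factor held fixed. The components may therefore be orthonormalized at any time.

For $r=1$, this is the SOAP iteration with one basis function per grid point, no roughness penalty, and equal weights for the subjects. For $r>1$ we update the components jointly, whereas Nie, Yang and Cao update them one at a time.

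\subsection{An Example with One FEC}\label{example}

Let $h=\lceil d/(m\sqrt{\log d})\rceil$. Call $J_1=\{1,\ldots,h\}$ the \emph{peak} times and $J_0=\{h+1,\ldots,d\}$ the \emph{ordinary} times. Define
\begin{equation}\label{ex}
x_i(t_j)=\alpha_i\psi_j,\qquad \psi_j=\sqrt{\kappa_j},\qquad
\kappa_j=\begin{cases}2+j/h,&j\in J_1,\\ 1,&j\in J_0,\end{cases}
\end{equation}
where the $\alpha_i\in\{-1,1\}$ are arbitrary. Assumption \ref{a1} holds with $r=1$ and $B=2$.

Let $\Av_j$ denote the average over the subjects observed at $t_j$. Without noise, Step II gives the scores $\alpha_ia_i(v)$, and Step III then replaces $v$ by $F(v)$, where
\begin{equation}\label{F}
a_i(v)=\frac{\sum_{l\in\Omega_i}\psi_lv_l}{\sum_{l\in\Omega_i}v_l^2},\qquad
F(v)_j=\psi_j\,\frac{\Av_j(a)}{\Av_j(a^2)} .
\end{equation}

\section{Theoretical Results}

Theorem \ref{t1} gives a condition under which the random start succeeds. Theorem \ref{t2} shows that the condition cannot be weakened to a polylogarithmic one. Throughout,
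\[
K=\lfloor\log d/\log m\rfloor .
\]

\begin{thm}\label{t1}
There is an absolute constant $C_0$ with the following property. Suppose that Assumptions \ref{a1} and \ref{a2} hold and that
\begin{equation}\label{cond}
\log m\ \ge\ C_0\max\big\{\sqrt{\log B\,\log d},\ \log\log n\big\}.
\end{equation}
Then, with probability at least $1-m^{-1/500}$, every half-step has a unique solution, and for all $k\ge K+3$,
\[
\Err(\widehat X^{(k)})\le B^{C_0}\Big\{\frac{\sigma}{\sqrt m}+m^{-(k-K-1)/5}\Big\},\qquad
\max_{i,j}|\widehat X^{(k)}_{ij}-X_{ij}|\le B^{C_0}m^{-1/4}.
\]
In particular, $\widehat X^{(k)}\to X$ when $\sigma=0$.
\end{thm}

For fixed $B$, the order $\sigma/\sqrt m$ is that of least squares with the FECs known.

\begin{thm}\label{t2}
Consider the trajectories \eqref{ex} under Assumption \ref{a2} with $\sigma=0$. Let $d\to\infty$, with
\[
n\ge d^3,\qquad (\log n)^{100}\le m\le\exp\{(\log d)^{1/11}\}.
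\]
With probability tending to one, $X$ is the only matrix of rank one that agrees with the data, and yet
\[
\Err(\widehat X^{(k)})\ge m^{1/4}\qquad\text{for every }k\ge2K .
\]
\end{thm}

The following informal picture explains both theorems. A random start has correlation about $d^{-1/2}$ with the truth. A full iteration multiplies this correlation by about $m$, so there is a waiting period of order $K$. During the wait, the iteration favors times at which the trajectories have a large second moment, by a constant factor per iteration. Condition \eqref{cond} makes the accumulated distortion a small power of $m$. When the wait is much longer, spikes develop, and they keep the signs of the random start. A sufficiently large spike of the wrong sign is never corrected.

Four lemmas make this precise. Call a $d\times r$ matrix \emph{aligned} if it has the same column space as $W+H$, where $W^TH=0$ and every row of $H$ has norm at most $m^{-2/5}$. Aligned $n\times r$ matrices are defined in the same way, with $U$ in place of $W$.

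\begin{lemma}\label{l1}
Under the conditions of Theorem \ref{t1}, with probability at least $1-m^{-1/450}$, the first $K+2$ half-steps have unique solutions, and the last of them produces an aligned matrix.
\end{lemma}

\begin{lemma}\label{l2}
Under the conditions of Theorem \ref{t1}, with probability at least $1-n^{-6}$ the data have the following property. If half-step $k_0$ produces an aligned matrix, then all later half-steps have unique solutions. Moreover, the two bounds of Theorem \ref{t1} hold for all $k>k_0$, with $k-k_0+1$ in place of $k-K-1$.
\end{lemma}

In the example, call $v$ \emph{level at height} $\beta>0$ if $|v_j/\beta-1|\le10^{-3}$ for all $j\in J_0$. For such a vector, call a peak $j$ \emph{reversed} if $v_j\le-10m\beta$.

\begin{lemma}\label{l3}
Under the conditions of Theorem \ref{t2}, with probability tending to one the data have the following property. If $v$ is level at height $\beta$, then $F(v)$ is level at a height $\beta'$ with $|\beta'/\beta-1|\le10^{-3}$, and every reversed peak remains reversed.
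\end{lemma}

\begin{lemma}\label{l4}
Under the conditions of Theorem \ref{t2}, with probability tending to one there is $k<K$ such that $F^k(\xi)$ or its negative is level and has at least $ch/K$ reversed peaks. Here $c>0$ is an absolute constant.
\end{lemma}

\section{Application: Matrix Completion}

Let $X$ be a $d\times d$ matrix with rank $r$, condition number $\varkappa$ and coherence $\mu$. The last condition means that $|u_i|^2,|w_j|^2\le\mu r$. After rescaling, Assumption \ref{a1} holds with $B=\max\{2,\sqrt{\mu r},\varkappa\}$. By Theorem \ref{t1}, randomly started alternating least squares recovers $X$ from noiseless entries with high probability as soon as their expected number is at least
\[
d\,\exp\big(C\sqrt{\log B\,\log d}\,\big),
\]
where $C$ is absolute. This is $d^{1+o(1)}$ whenever $\mu r\varkappa=d^{o(1)}$. The exponent of $d$ is optimal, since each row must be observed. A relative error $\varepsilon<1$ is reached in $O\{\log(d/\varepsilon)/\log m\}$ half-steps, all of which use the same observations.

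\section{Conclusions}

For low-rank trajectories on a grid, we have shown that alternating least squares can do without a preliminary covariance estimate, provided that $m$ satisfies \eqref{cond}. We have also shown that the random start has a real cost. In Theorem \ref{t2}, every pair of times is observed together for many subjects, and the FEC can be read off from those pairs. The iteration nevertheless fails.

Several questions remain. We have not determined the critical power of $\log d$ in the exponent, which lies between $1/11$ and $1/2$. The failure theorem needs $n\ge d^3$, so it does not decide whether a polylogarithmic $m$ suffices for square matrices. It is an asymptotic statement, and its FEC is bounded but not smooth. Smooth bases, roughness penalties, componentwise updates and bounded $m$ are not covered by either theorem.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
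\section*{Supplementary Material}

We use the Chernoff, Hoeffding, Bernstein and Hanson--Wright inequalities, Gaussian concentration, and the usual bounds on the singular values of a tall Gaussian matrix (Vershynin, 2018). We also use the following consequence of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Let an $n\times d$ matrix, $n\ge d\ge 3$, have independent centered entries bounded by $b$, and let the variances in each row and column sum to at most $v^2$. Then its spectral norm is at most an absolute constant times $v+b\sqrt{\log n}$, with probability at least $1-n^{-10}$. Notation introduced in Section S1 or S2 is local to that section.

\section{Proof of Theorem 1}

Theorem \ref{t1} follows from Lemmas \ref{l1} and \ref{l2} with $k_0=K+2$. We prove these two lemmas.

\subsection{Notation and Sampling Bounds}

In this section, $C$ denotes a quantity bounded by an absolute power of $B$. Put
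\[
L=\log n,\qquad \eta=m^{-1/2},\qquad \Gamma=m^{1/100}.
\]
We have $K\ge1$, and \eqref{cond} gives $B^KL\le m^{2/C_0}$. We choose $C_0$ last. Hence each fixed power of $C^KL$ that occurs below is smaller than any prescribed fixed positive power of $\Gamma$. We use this without further comment.

An \emph{array} $V=(v_j)$ is a family of scalars, vectors or matrices, indexed either by the subjects or by the times. If it has $N$ members, put $\|V\|_q=(N^{-1}\sum_j|v_j|^q)^{1/q}$ and $\|V\|_\infty=\max_j|v_j|$. An array of vectors in $\mathbb R^r$ is identified with an $N\times r$ matrix, and we write
\[
\langle V,V'\rangle=N^{-1}V^TV',\qquad \sigma_*(V)=\min_{|c|=1}\|Vc\|_2 .
\]

An $n\times d$ matrix $Q$ acts on arrays in both directions, by $d^{-1}\sum_jQ_{ij}v_j$ and by $n^{-1}\sum_iQ_{ij}v_i$. The two actions are adjoint, and we denote them by one symbol. Let $\cA$, $\cT$, $\cP$, $\cP_0$ and $\cE_\epsilon$ correspond to the matrices with entries
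\[
\omega_{ij}y_{ij}/p,\qquad X_{ij},\qquad \omega_{ij}/p,\qquad \omega_{ij}/p-1,\qquad \omega_{ij}\epsilon_{ij}/p,
\]
and let $\cE=\cA-\cT$. Since the entries of $X$ are bounded, $\|\cT V\|_\infty\le C\|V\|_1$.

Let $\nu$ be a subject or a time, and let $V$ be an array on the opposite side that is independent of the data at $\nu$. Since $pN\ge m$, Bernstein's inequality gives
\begin{equation}\label{bern}
|(\cE V)_\nu|+|(\cP_0V)_\nu|\le C\eta L\|V\|_2+C\eta^2L^2\|V\|_\infty
\end{equation}
with probability at least $1-n^{-10}$.

With probability at least $1-n^{-6}$, the following statements hold in both directions.
\begin{enumerate}[(a)]
\item As operators for $\|\cdot\|_2$, $\cE$ and $\cP_0$ have norm at most $C\eta$, and $\cE_\epsilon$ has norm at most $C\sigma\eta$.
\item The operators $\cA,\cE,\cP,\cP_0$ have norm at most $C$ for each of $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$. Also, $\|\cE V\|_\infty+\|\cP_0V\|_\infty\le C\eta\sqrt d\,\|V\|_2$ for every $V$.
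\item $\sum_{i,j}\omega_{ij}y_{ij}^2\ge pnd/C$.
\item $\|\cE W\|_\infty+\|\cP_0(ww^T)\|_\infty\le C\eta L$, and likewise for $U$.
\end{enumerate}
Statement (a) is the spectral bound quoted above, divided by $\sqrt{nd}$. For (b), Bernstein's inequality bounds the sum of $\omega_{ij}(1+y_{ij}^2)$ over each row or column by $CpN$. This gives the operator bounds. The last bound in (b) then follows from Cauchy--Schwarz and $p^{-1/2}=\eta\sqrt d$. Statement (c) is another application of Bernstein's inequality, and (d) follows from \eqref{bern}. We work on this event.

\subsection{Proof of Lemma 1}

We define a truncated iteration that is Lipschitz everywhere, and then show that the truncations never act.

\medskip\noindent\emph{Step 1: the truncated iteration.}
For an array $V$, put $G=\langle V,V\rangle$ and $D=\cP_0(vv^T)$. The least squares coefficients given $V$ are $(G+D_i)^{-1}(\cA V)_i$. Multiplying all of them by an invertible $G$ preserves their column space and gives
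\begin{equation}\label{exact}
(I+D_iG^{-1})^{-1}(\cA V)_i .
\end{equation}
For $0\le k\le K+2$, set
\[
s_k=\max(\eta^k,d^{-1/2}),\qquad \Gamma_k=L^2C_1^{k+1},\qquad \delta=\eta\Gamma^5 .
\]
Here $C_1$ is a sufficiently large absolute power of $B$. The constants $C$ below do not depend on it, and $\Gamma_k\le\Gamma$. Note that $\eta\le s_{k+1}/s_k\le1$, with equality on the left for $k<K$. Also $s_{K+1}=s_{K+2}=d^{-1/2}$.

Let $[x]_\rho$ be the projection of $x$ onto the ball $\{|x|\le\rho\}$. At stage $k$, let $\widetilde G$ be the Frobenius projection of $G$ onto the convex set of symmetric matrices with all eigenvalues at least $s_k^2/\Gamma^2$. These projections are $1$-Lipschitz. Define
\begin{align*}
\cN_k(V)_i&=\big\{(I+[D_i\widetilde G^{-1}]_\delta)^{-1}-I\big\}\,[(\cA V)_i]_{\Gamma_{k+1}s_{k+1}},\\
\Phi_k(V)_i&=[(\cA V)_i+\cN_k(V)_i]_{\Gamma_{k+1}s_{k+1}} .
\end{align*}
Let $V_0=([\xi_j]_{\Gamma_0})$ and $V_{k+1}=\Phi_k(V_k)$. Then $\|V_k\|_\infty\le\Gamma_ks_k$, and $V_k$ is an odd function of $\xi$. If no projection changes its argument, then $G$ and all $G+D_i$ are invertible and $\Phi_k$ equals \eqref{exact}.

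\medskip\noindent\emph{Step 2: Lipschitz bounds.}
Let $\|V\|_\infty,\|V'\|_\infty\le\Gamma s_k$ and $\Delta=V-V'$. By (a) and (b),
\begin{gather*}
\|D\|_2\le C\eta\Gamma^2s_k^2,\qquad
\|D-D'\|_2\le C\eta\Gamma s_k\|\Delta\|_2,\qquad
\|D-D'\|_1\le C\Gamma s_k\|\Delta\|_1 .
\end{gather*}
Also $|\widetilde G^{-1}|\le C\Gamma^2s_k^{-2}$ and $|\widetilde G^{-1}-\widetilde G'^{-1}|\le2\Gamma^5s_k^{-3}\|\Delta\|_1$. The map $Q\mapsto(I+[Q]_\delta)^{-1}-I$ is $4$-Lipschitz and is bounded by $2\delta$. Therefore
\begin{align}
\|\cN_k(V)-\cN_k(V')\|_2&\le2\delta\|\cA\Delta\|_2+C\eta\Gamma^8(s_{k+1}/s_k)\|\Delta\|_2,\label{N2}\\
\|\cN_k(V)-\cN_k(V')\|_1&\le2\delta\|\cA\Delta\|_1+C\Gamma^8(s_{k+1}/s_k)\|\Delta\|_1.\notag
\end{align}
We have $\|\cA\Delta\|_2\le C\eta\|\Delta\|_2+C\|\Delta\|_1$ and $\eta\Gamma^8\le1$. It follows that
\begin{align}
\|\Phi_k(V)-\Phi_k(V')\|_2&\le C(s_{k+1}/s_k)\|\Delta\|_2+C\|\Delta\|_1 &&(k\le K+1),\label{lip2}\\
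\|\Phi_k(V)-\Phi_k(V')\|_1&\le C\|\Delta\|_1 &&(k<K).\label{lip1}
\end{align}

\medskip\noindent\emph{Step 3: leaving out one subject or time.}
Define $V_k^\nu$ by the same recursion and the same start, after setting to zero all entries of $\cE$ and $\cP_0$ that involve $\nu$. The operator $\cA=\cT+\cE$ changes accordingly. The sequence $V_k^\nu$ is independent of the data at $\nu$. Put
\[
a_k=\sqrt d\,\|V_k-V_k^\nu\|_2/s_k,\qquad b_k=d\,\|V_k-V_k^\nu\|_1 .
\]

We compare the original and modified maps at the common input $V_k^\nu$. If $\nu$ is an output index, only the member at $\nu$ changes, and it changes by at most $2\Gamma_{k+1}s_{k+1}$. If $\nu$ is an input index, let $v$ be the member of $V_k^\nu$ at $\nu$. Then $\cA V$ changes by $\cE(v1_\nu)$, the array $D$ changes by $\cP_0(vv^T1_\nu)$, and $G$ is unchanged. The estimates of Step 2 thus apply with $\Delta=v1_\nu$, for which $\|\Delta\|_2\le\Gamma_ks_k/\sqrt d$ and $\|\Delta\|_1\le\Gamma_k/d$.

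Combine this comparison with \eqref{lip2}, \eqref{lip1} and $d^{-1/2}\le s_{k+1}\le1$. We obtain
\[
a_{k+1}\le C(a_k+b_k+\Gamma_k)+2\Gamma_{k+1}\qquad(k\le K),
\]
and the same bound for $b_{k+1}$ when $k<K$. Since $a_0=b_0=0$ and $C_1$ is large, induction gives $a_k+b_k\le5\Gamma_k$ for $k\le K$. It also gives $a_{K+1}\le5\Gamma_{K+1}$.

Apply \eqref{bern} to $V_k^\nu$ and to its array of outer products, for all $\nu$ and $k\le K+1$. Pass back to $V_k$ using the last bound in (b) and $a_k\le5\Gamma_k$. Outside an event of probability $n^{-7}$, this gives
\begin{equation}\label{loo}
\|\cE V_k\|_\infty\le C\eta\big(L\|V_k\|_2+\Gamma_ks_k\big),\qquad
\|D(V_k)\|_\infty\le C\eta L\Gamma^2s_k^2 .
\end{equation}

\medskip\noindent\emph{Step 4: the signal.}
Let $W_k=W$ for even $k$ and $W_k=U$ for odd $k$. Put
\[
S_k=\langle W_k,V_k\rangle,\qquad R_k=\langle W_{k+1},\cE V_k+\cN_k(V_k)\rangle .
\]
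Then $\cT V_k=W_{k+1}\Sigma S_k$. If no truncation acts at stage $k$, we have $S_{k+1}=\Sigma S_k+R_k$.

Condition on the data. By \eqref{N2} and \eqref{lip2}, $R_k$ is a Lipschitz function of the $dr$ entries of $\xi$, with Euclidean constant $C^{k+1}\eta\Gamma^8d^{-1/2}$. It is odd, so it has mean zero. Gaussian concentration gives
\begin{equation}\label{R}
|R_k|\le\eta\Gamma^9d^{-1/2}\qquad(k\le K+1)
\end{equation}
outside an event of probability $n^{-7}$.

The matrix $\sqrt d\,\langle W,\xi\rangle$ is a standard Gaussian $r\times r$ matrix. Its least singular value is below $t$ with probability at most $r^{3/2}t$. Indeed, that event forces some column to lie within $\sqrt r\,t$ of the span of the others. Thus, outside an event of probability $C\Gamma^{-1/4}+n^{-7}$, we have $V_0=\xi$ and
\begin{equation}\label{start}
\tfrac12|c|\le\|V_0c\|_2\le2|c|\ \text{ for all }c,\qquad |S_0|\le CLd^{-1/2},\qquad \sigma_{\min}(S_0)\ge\Gamma^{-1/4}d^{-1/2}.
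\end{equation}
As long as no truncation has acted, \eqref{R} gives $|S_k-\Sigma^kS_0|\le\eta\Gamma^{10}d^{-1/2}$. Hence
\begin{equation}\label{sig}
|S_k|\le\Gamma_kd^{-1/2}/L,\qquad \sigma_*(V_k)\ge\sigma_{\min}(S_k)\ge\Gamma^{-1/2}d^{-1/2}.
\end{equation}

We need one more property of the start when $p<1/\Gamma$. By (c), the squared singular values of $\cA$ sum to at least $1/(Cp)=d\eta^2/C$. The largest $r$ contribute at most $C$, which is negligible because $1/p>\Gamma$. Each of the others is at most $C\eta^2$, by (a). So at least $d/C$ singular values exceed $\eta/C$. The projection of $\xi$ onto the corresponding right singular vectors is a tall standard Gaussian matrix. Outside a further event of probability $n^{-7}$, we therefore have
\begin{equation}\label{rho0}
\|\cA V_0c\|_2\ge(\eta/C)\|V_0c\|_2\qquad\text{for all }c .
\end{equation}
All the exceptional events together have probability at most $m^{-1/450}$.

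\medskip\noindent\emph{Step 5: no truncation acts.}
We prove by induction, for $k\le K+2$, that $V_0,\ldots,V_k$ are produced without truncation and that
\begin{equation}\label{ind}
\|V_k\|_2\le\Gamma_ks_k/L,\qquad \sigma_*(V_k)\ge s_k/\Gamma .
\end{equation}
The case $k=0$ follows from \eqref{start}. Suppose the claim holds up to some $k\le K+1$. Then $\widetilde G=G$. By \eqref{loo} and \eqref{sig},
\[
\max_i|D_iG^{-1}|\le C\eta L\Gamma^4\le\delta,\qquad
\|\cA V_k\|_\infty\le C\Gamma_ks_{k+1}\le\tfrac12\Gamma_{k+1}s_{k+1}.
\]
So no truncation acts at stage $k$. Furthermore,
\[
\|V_{k+1}\|_2\le C\eta\|V_k\|_2+C|S_k|\le\Gamma_{k+1}s_{k+1}/L .
\]

It remains to bound $\sigma_*(V_{k+1})$. If $s_{k+1}\le\Gamma^{1/2}d^{-1/2}$, the bound follows from \eqref{sig}. Otherwise $k<K$ and $p<1/\Gamma$, so \eqref{rho0} is available. Fix a unit vector $c$, and put $f_l=V_lc$ and $\rho_l=\|\cA f_l\|_2/\|f_l\|_2$. For $l\le k$,
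\[
\|f_{l+1}-\cA f_l\|_2\le2\delta\Gamma s_{l+1}\le2\delta\Gamma^2\eta\|f_l\|_2 .
\]
As long as $\rho_l\ge\rho_0/2$, the right side is at most $\gamma\|\cA f_l\|_2$, where $\gamma=\Gamma^{-40}$. Adjointness then gives
\[
\|\cA f_{l+1}\|_2\|f_l\|_2\ge\langle f_{l+1},\cA f_l\rangle\ge(1-\gamma)\|\cA f_l\|_2^2 .
\]
Since $\|f_{l+1}\|_2\le(1+\gamma)\|\cA f_l\|_2$, we get $\rho_{l+1}\ge(1-2\gamma)\rho_l$. As $K\gamma\le1/4$, the inequality $\rho_l\ge\rho_0/2$ persists. Hence $\|f_{k+1}\|_2\ge\frac12(\eta/C)^{k+1}\ge s_{k+1}/\Gamma$. This completes the induction.

\medskip\noindent\emph{Step 6: alignment.}
The $V_k$ thus have the same column spaces as the matrices produced by the algorithm. By \eqref{loo} and \eqref{ind},
\[
\|V_{K+2}-W_{K+2}\Sigma S_{K+1}\|_\infty\le C\eta\Gamma^6d^{-1/2}.
\]
By \eqref{sig}, the array $V'=V_{K+2}(\Sigma S_{K+1})^{-1}$ satisfies $\|V'-W_{K+2}\|_\infty\le\eta\Gamma^7$. Therefore $V'\langle W_{K+2},V'\rangle^{-1}=W_{K+2}+H$, with $\langle W_{K+2},H\rangle=0$ and $\|H\|_\infty\le\eta\Gamma^{10}=m^{-2/5}$. \qed

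\subsection{Proof of Lemma 2}

We use only (a), (b) and (d). The formulas are written for Step II. For Step III, exchange $U$ and $W$.

Consider the convex set
\[
\mathcal C=\{H:\langle W,H\rangle=0,\ \|H\|_\infty\le m^{-1/4}\}.
\]
For $H\in\mathcal C$, put $V=W+H$ and $G_i=\cP(vv^T)_i$. By (b) and (d), $|G_i-I|\le Cm^{-1/4}$. So the least squares coefficients $Z(H)$, with rows $z_i=G_i^{-1}(\cA V)_i$, are unique. Since $\cT W=U\Sigma$, they satisfy
\begin{equation}\label{Z}
\|Z(H)-U\Sigma\|_\infty\le C(\eta L+\|H\|_\infty),\qquad \|Z(0)-U\Sigma\|_2\le C\sigma\eta .
\end{equation}
The second bound holds because $z_i-\Sigma u_i=G_i^{-1}(\cE_\epsilon W)_i$ at $H=0$.

The derivative of $z_i$ in a direction $\Delta$ with $\langle W,\Delta\rangle=0$ is
\[
G_i^{-1}\big\{(\cA\Delta)_i-\cP(v\Delta^T+\Delta v^T)_i\,z_i\big\}.
\]
Orthogonality gives $\cA\Delta=\cE\Delta$ and $\cP(w\Delta^T)=\cP_0(w\Delta^T)$. Hence $Z$ is Lipschitz on $\mathcal C$, with constant $Cm^{-1/4}$ for $\|\cdot\|_2$ and constant $C$ for $\|\cdot\|_\infty$.

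The next column space is that of $U+\Psi(H)$, where $\Psi(H)=Z\langle U,Z\rangle^{-1}-U$. This normalization is $C$-Lipschitz in both norms in the neighborhood of $U\Sigma$ given by \eqref{Z}. Consequently,
\begin{gather*}
\|\Psi(H)-\Psi(H')\|_2\le m^{-1/5}\|H-H'\|_2,\qquad \|\Psi(0)\|_2\le C\sigma\eta,\\
\|\Psi(H)-\Psi(H')\|_\infty\le C\|H-H'\|_\infty,\qquad \|\Psi(0)\|_\infty\le m^{-2/5}.
\end{gather*}

Let $H_l$ represent the column space after half-step $k_0+l$. Then $H_0,H_1,H_2$ have maximum norm at most $Cm^{-2/5}$. Put $\Delta_l=H_{l+2}-H_l$. While the preceding iterates lie in $\mathcal C$, we have $\|\Delta_l\|_2\le m^{-l/5}$ and
\[
\|\Delta_l\|_\infty\le\min\big\{C^{l+1}m^{-2/5},\ C\sqrt d\,m^{-(l-1)/5}\big\}.
\]
For the second term, use $\|\cdot\|_\infty\le\sqrt d\,\|\cdot\|_2$ when the array is indexed by times. Use one further Lipschitz step when it is indexed by subjects.

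Sum the first term for $l\le3K+10$ and the second for larger $l$. Since $d<m^{K+1}$, the sum is at most $C^Km^{-2/5}+C/m\le\frac12m^{-1/4}$. By induction, all iterates stay in $\mathcal C$. It follows that
\[
\|H_l\|_2\le C\sigma\eta+m^{-(l+2)/5}\qquad(l\ge0).
\]
The fit at half-step $k_0+l+1$ is $Z(H_l)(W+H_l)^T$. By \eqref{Z} and the Lipschitz bound for $Z$, its error is at most $C(\sigma\eta+\|H_l\|_2)$. Its largest entrywise error is at most $Cm^{-1/4}$. \qed

\section{Proof of Theorem 2}

In this section, $c$ and $C$ are positive absolute constants, and $f\asymp g$ means $cg\le f\le Cg$. All $o(1)$ terms refer to $d\to\infty$ and are uniform in the subjects, times and iterations. Put $L=\log n\le m^{0.01}$ and $z=ph\sim(\log d)^{-1/2}$. The assumptions give
\begin{equation}\label{rates}
z\log m+z^2K\to0,\qquad zK/(\log m)^4\to\infty .
\end{equation}

\subsection{Sampling Bounds and Proof of Lemma 3}

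Since $np^3\ge m^3$, Chernoff bounds give the following with probability tending to one.
\begin{enumerate}[(D1)]
\item For each set $J$ of one, two or three times, the number of subjects with $J\subset\Omega_i$ is $np^{|J|}\{1+O(m^{-0.4})\}$.
\item Each $\Omega_i$ contains $m\{1+O(m^{-0.4})\}$ ordinary times and at most $L$ peaks.
\end{enumerate}
We work on this event. Call a subject observed at $t_j$ \emph{plain for $j$} if $\Omega_i$ contains no peak other than possibly $j$. By (D1), the $\Av_j$-mean of the number of other peaks is at most $2z$. So all but a fraction $2z$ of these subjects are plain. Similarly, among the subjects observed at two given times, at most a fraction $2z$ have a further peak. Expanding the square and using (D1), we also get
\begin{equation}\label{lln}
\Av_j\Big(\frac1m\sum_{l\in\Omega_i\cap J_0}\phi_l-\frac1{|J_0|}\sum_{l\in J_0}\phi_l\Big)^2=o(1)
\end{equation}
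uniformly over all $\phi$ with $|\phi_l|\le1$.

The next two facts hold whatever the values at the other peaks may be.

\medskip\noindent\emph{Fact I.} Fix $A\ge1$, and suppose that $0<\beta\le v_l\le A\beta$ on $J_0$. Then
\[
F(v)_j=\{1+o(1)\}\beta'\quad(j\in J_0),\qquad\text{where }\ \beta'=\sum_{J_0}v_l^2\Big/\sum_{J_0}v_l .
\]
Indeed, Cauchy--Schwarz and (D2) give $|a_i|\le C/\beta$ for every subject. By \eqref{lln}, applied to $v_l$ and $v_l^2$, we have $a_i=\{1+o(1)\}/\beta'$ for all but a fraction $o(1)$ of the plain subjects. Now use \eqref{F}.

\medskip\noindent\emph{Fact II.} Let $j$ be a peak with $v_j\neq0$, and suppose that $\sum_{\Omega_i\cap J_0}|v_l|\le|v_j|$ for all $i$. Put $\gamma_i=a_iv_j/\psi_j$, so that $F(v)_j=v_j\Av_j(\gamma)/\Av_j(\gamma^2)$. For a plain subject,
\begin{equation}\label{gam}
\gamma_i=\frac{1+(\psi_jv_j)^{-1}\sum_{\Omega_i\cap J_0}v_l}{1+v_j^{-2}\sum_{\Omega_i\cap J_0}v_l^2}.
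\end{equation}
The other subjects contribute $O(z)$ to both averages. Indeed, a subject with $N$ peaks has $\gamma_i^2\le CN$ by Cauchy--Schwarz, and $\Av_j(N1_{N\ge2})\le2\Av_j(N-1)\le4z$.

\begin{proof}[Proof of Lemma \ref{l3}]
By Fact I, $F(v)$ is level at height $\beta'$. This height is a weighted mean of the $v_l$ over $J_0$, so $|\beta'/\beta-1|\le10^{-3}$.

Let $v_j=-\rho m\beta$ with $\rho\ge10$. By (D2), \eqref{gam} and $\sqrt2\le\psi_j\le\sqrt3$, every plain subject has $0.9\le\gamma_i\le1-1/(2\rho)$. Fact II gives
\[
-\frac{F(v)_j}{m\beta'}\ \ge\ \frac{1-o(1)}{1.001}\cdot\frac{\rho}{1-1/(2\rho)}\ \ge\ 0.99\,(\rho+\tfrac12)\ >\ 10 .\qedhere
\]
\end{proof}

\subsection{The Growth of Spikes}

With probability tending to one, the start satisfies
\begin{equation}\label{xi}
\max_j|\xi_j|\le L,\qquad \sum_{l\in\Omega_i}\xi_l^2=m\{1+O(m^{-0.4})\}\ \text{ for all }i,\qquad \frac1h\sum_{J_1}\big|\log|\xi_j|\big|\le C .
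\end{equation}
We assume these bounds.

Average the numerator and the denominator of $F(v)_j$ separately over the signs of the other coordinates. This defines a reference recursion, started at $\bar v^0=\xi$:
\[
\bar v_j^{k+1}=\mu_j\bar v_j^k,\qquad \mu_j=\kappa_j\frac{\Av_j(1/\bar g)}{\Av_j(\bar f/\bar g^2)},
\]
where
\[
q_l=(\bar v_l^k)^2,\qquad \bar g_i=\sum_{l\in\Omega_i}q_l,\qquad \bar f_i=\sum_{l\in\Omega_i}\kappa_lq_l .
\]
We have $\kappa_j/3\le\mu_j\le\kappa_j$. The signs never change, and the magnitudes depend only on the design and on the $|\xi_l|$.

\begin{lemma}\label{l5}
Under (D1), (D2) and \eqref{xi}, the following hold for large $d$.
\begin{enumerate}[(i)]
\item For $k\le K$ and $j\in J_0$, we have $|\xi_j|/2\le|\bar v_j^k|\le|\xi_j|$.
\item For $K/4\le k\le K$, at least $ch/K$ peaks satisfy $|\bar v_j^k|\ge m^{10}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The definition of $\mu_j$ gives $\kappa_j(1-1/\mu_j)=N_j/\pi_j$, where
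\[
\pi_j=\Av_j(q_j/\bar g),\qquad N_j=\Av_j\sum_{l\in\Omega_i}(\kappa_j-\kappa_l)\frac{q_jq_l}{\bar g_i^2}.
\]
Write $N_j=N_j^0+N_j^1$ according as $l\in J_0$ or $l\in J_1$.

Suppose that (i) holds through iteration $k<K$. At each of these iterations, the ordinary times contribute an amount $\asymp m$ to every $\bar g_i$. Thus $\bar g_i\ge c(m+q_j)$ whenever $j\in\Omega_i$, and $\bar g_i\asymp m+q_j$ if the subject is plain for $j$. For a peak $j$, put $\theta_j=m/(m+q_j)$. It follows that
\[
\pi_j\asymp1-\theta_j,\quad 1-\pi_j\le C(\theta_j+z),\quad N_j^0\asymp\theta_j(1-\theta_j),\quad |N_j^1|\le Cz(1-\theta_j).
\]
Writing $N_j^1/\pi_j=N_j^1+N_j^1(1-\pi_j)/\pi_j$, we obtain
\begin{equation}\label{drift}
c\theta_j+N_j^1-Cz^2\ \le\ \kappa_j(1-1/\mu_j)\ \le\ C(\theta_j+z).
\end{equation}

Let $\lambda_j^k=\log|\bar v_j^k|$. By \eqref{drift}, $\lambda_j$ increases when $q_j\le m$, and it increases by at most $Cz$ when $q_j\ge m/z$. Since $2/3\le\mu_j\le3$ for a peak,
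\begin{equation}\label{range}
\min(\lambda_j^0,0)\le\lambda_j^{k+1}\le C(\log m+zK).
\end{equation}

Let $n_j$ be the number of subjects observed at $t_j$, and define the potential
\[
\cV_k=\sum_{j\in J_1}n_j\kappa_j^2\lambda_j^k\Big/\sum_{j\in J_1}n_j .
\]
Then $\cV_0\ge-C$. The weight $\kappa_j^2$ is chosen because of the identity
\[
\sum_{j\in J_1}n_j\kappa_jN_j^1=\frac12\sum_i\ \sum_{j,l\in\Omega_i\cap J_1}(\kappa_j-\kappa_l)^2\frac{q_jq_l}{\bar g_i^2}.
\]
For each pair of peaks, keep only the subjects who have these two peaks and no other. There are at least $np^2/2$ of them. Using $\log\mu\ge1-1/\mu$ and \eqref{drift}, we find
\begin{equation}\label{pot}
\cV_{k+1}-\cV_k\ge c\,\bar\theta_k+c\,zI_k-Cz^2,\qquad
I_k=\frac1{h^2}\sum_{j,l\in J_1}\frac{(\kappa_j-\kappa_l)^2q_jq_l}{(m+q_j+q_l)^2},
\end{equation}
where $\bar\theta_k$ is the mean of $\theta_j$ over the peaks. Summing \eqref{pot} and using \eqref{range} gives
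\[
\sum_{k'\le k}\bar\theta_{k'}\le C(\log m+zK).
\]

For an ordinary time $j$, we have $\Av_j(1/\bar g)\ge c/m$. Hence, by (D1),
\[
0\le\frac1{\mu_j}-1\le Cmp\sum_{l\in J_1}\frac{q_l}{(m+q_l)^2}\le Cz\bar\theta_k .
\]
The total decrease of $\log|\bar v_j|$ is thus at most $C(z\log m+z^2K)=o(1)$. This proves (i) at iteration $k+1$, and hence for all $k\le K$.

For (ii), put $\Lambda=100\log m$. At each iteration, one of three cases occurs.
\begin{enumerate}[(1)]
\item At least a quarter of the peaks have $q_j\le m$. Then $\bar\theta_k\ge1/8$.
\item At least a quarter have $q_j>m$ and $\lambda_j\le\Lambda$. Group these by the integer part of $\lambda_j$. By Cauchy--Schwarz, at least $h^2/(32\Lambda)$ ordered pairs lie in a common group. At most $h^2/(100\Lambda)+h$ pairs have $|\kappa_j-\kappa_l|\le1/(200\Lambda)$. Hence $I_k\ge c\Lambda^{-3}$.
\item At least half have $\lambda_j>\Lambda$. Since $\kappa_j^2\ge4$, the bounds \eqref{xi} and \eqref{range} give $\cV_k\ge\Lambda$.
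\end{enumerate}
In the first two cases, the potential increases by at least $cz\Lambda^{-3}-Cz^2$. By \eqref{rates}, it reaches $\Lambda$ no later than iteration $\lceil K/4\rceil$. Its total decrease up to iteration $K$ is at most $Cz^2K=o(1)$. So $\cV_k\ge99\log m$ for $K/4\le k\le K$.

Peaks with $\lambda_j<10\log m$ contribute at most $90\log m$ to $\cV_k$. Every peak has $\lambda_j\le CK$, by \eqref{range}. This proves (ii).
\end{proof}

\subsection{Proof of Lemma 4}

Write $v^k=F^k(\xi)$ and $e^k=v^k-\bar v^k$. At iteration $k$, put
\[
\bar a_i=a_i(\bar v^k),\qquad \ell_j=(m+q_j)^{1/2},\qquad \|e\|_{(k)}=\max_j\sqrt m\,|e_j|/\ell_j .
\]
The norms for consecutive $k$ are equivalent up to absolute constants. For all $j$, both $\Av_j(1/\bar g)$ and $\Av_j(\bar f/\bar g^2)$ are $\asymp\ell_j^{-2}$. For $j\in J_0$, we have $\sqrt m\le\ell_j\le2\sqrt m$.

\medskip\noindent\emph{Step 1: the random signs.}
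Condition on the design and the magnitudes $|\xi_l|$. The signs of the $\bar v_l^k$ are then independent and symmetric. With probability tending to one, for all $i$, $j$ and $k\le K$,
\begin{gather}
\Big|\sum_{l\in\Omega_i\cap J_0}\bar v_l^k\Big|\le L\sqrt m,\label{s1}\\
\big|\Av_j(\bar a)-\psi_j\bar v_j^k\Av_j(1/\bar g)\big|\le\zeta/\ell_j,\qquad
\big|\Av_j(\bar a^2)-\Av_j(\bar f/\bar g^2)\big|\le\zeta/\ell_j^2,\label{s2}
\end{gather}
where $\zeta=CL^2m/\sqrt d$.

The bound \eqref{s1} is Hoeffding's inequality. The first difference in \eqref{s2} is a linear form in the signs, with coefficients at most $Cp/\ell_j$ by (D1). The second is a quadratic form with zero diagonal. Its coefficients are at most $Cp/\ell_j^2$ for pairs containing $j$, and at most $Cp^2/\ell_j^2$ for other pairs. The two coefficient arrays have Euclidean norms at most $Cp\sqrt d/\ell_j$ and $Cp\sqrt d/\ell_j^2$. The Hoeffding and Hanson--Wright inequalities now give \eqref{s2}, with failure probability $Ce^{-cL^2}$ for each $j$ and $k$. In particular,
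\begin{equation}\label{force}
\Av_j(\bar a^2)\asymp\ell_j^{-2},\qquad \|F(\bar v^k)-\bar v^{k+1}\|_{(k+1)}\le CL^2m^{3/2}/\sqrt d .
\end{equation}

Three more statements hold with probability tending to one.
\begin{itemize}
\item Each $\Omega_i$ has at least $m/10$ ordinary times with $\xi_l\ge1$, and at least $m/10$ with $\xi_l\le-1$.
\item For each $K/4\le k\le K$, each sign occurs in at least a third of the peaks in Lemma \ref{l5}(ii).
\item The normal variable $\varsigma=d^{-1}\sum_l\psi_l\xi_l$ satisfies $1/L\le\sqrt d\,|\varsigma|\le L$.
\end{itemize}
Since $F$ is odd, we may assume that $\varsigma>0$.

At $k=0$ we need sharper estimates. The coefficient of $\psi_l\xi_l$ in $\Av_j(\bar a)$, for $l\ne j$, is $d^{-1}\{1+O(m^{-0.4})\}$. It does not depend on the signs. By Hoeffding's inequality, the first difference in \eqref{s2} is therefore
\[
\varsigma+O(L^2m^{-0.4}d^{-1/2})=\{1+o(1)\}\varsigma .
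\]
The coefficients of the quadratic form gain a factor $CL^2/m$, since $|\xi_l|\le L$. So the relative error in $\Av_j(\bar a^2)$ is $O(L^4d^{-1/2})$. With probability tending to one, it follows that
\begin{equation}\label{seed}
e_j^1\asymp m\varsigma\qquad\text{for every }j .
\end{equation}
The rest of the argument is deterministic.

\medskip\noindent\emph{Step 2: the signal grows by a factor of order $m$.}
Let $s_k$ be the mean of $e_j^k$ over $J_0$. For a large absolute constant $A_0$, consider the condition
\begin{equation}\label{cone}
e_j^k\ge s_k/A_0>0\quad(j\in J_0),\qquad \|e^k\|_{(k)}\le A_0s_k .
\end{equation}
It holds for $k=1$ by \eqref{seed}. In this step, $c$ and $C$ do not depend on $A_0$.

Suppose that \eqref{cone} holds with $k\le K$ and $s=s_k\le m^{-0.4}$. Put $a_i=a_i(v^k)$ and $g_i=\sum_{\Omega_i}(v_l^k)^2$. By (D2), \eqref{s1} and Cauchy--Schwarz,
\[
|g_i-\bar g_i|\le CA_0s\,\bar g_i,\qquad |\bar a_i|\le CL\,\bar g_i^{-1/2},\qquad
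\sum_{\Omega_i\cap J_1}|e_l^k|\le CA_0Ls\,(\bar g_i/m)^{1/2}.
\]
Substitute these bounds in the identity $g_i(a_i-\bar a_i)=\sum_{\Omega_i}\psi_le_l^k-\bar a_i(g_i-\bar g_i)$. This gives
\[
a_i-\bar a_i=b_i/g_i+O\big(A_0Ls\,\bar g_i^{-1/2}\big),\qquad b_i=\sum_{\Omega_i\cap J_0}e_l^k\ge0 .
\]
By \eqref{lln}, $\Av_j(b/m-s)^2=o(s^2)$. Every subject observed at $t_j$ has $g_i\ge c\ell_j^2$, and plain subjects have $g_i\asymp\ell_j^2$. Hence, for large $d$,
\begin{equation}\label{pert}
\{\Av_j(a-\bar a)^2\}^{1/2}\le C\sqrt m\,s/\ell_j\quad\text{for all }j,\qquad
\Av_j(a-\bar a)\asymp s\quad\text{for }j\in J_0 .
\end{equation}

Now suppose further that $s_1\le s\le m^{-0.6}$. By \eqref{force} and \eqref{pert}, $\Av_j(a^2)=\Av_j(\bar a^2)\{1+O(\sqrt m\,s)\}$. Therefore
\[
F(v^k)_j-F(\bar v^k)_j=\psi_j\frac{\Av_j(a-\bar a)}{\Av_j(a^2)}+O(\sqrt m\,s)\,F(\bar v^k)_j .
\]
For every $j$, both terms are $O(\sqrt m\,s\,\ell_j)$. For $j\in J_0$, the first is $\asymp ms$, and the second is $O(L\sqrt m\,s)=o(ms)$. The error in \eqref{force} is $o(ms_1)$, because $ms_1\ge cm^2/(L\sqrt d)$. Thus
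\[
e_j^{k+1}\asymp ms_k\quad(j\in J_0),\qquad \|e^{k+1}\|_{(k+1)}\le Cms_k .
\]
So \eqref{cone} holds at $k+1$, provided that $A_0$ was chosen large enough. We now fix $A_0$.

Let $\tau$ be the first $k$ with $s_k>m^{-0.6}$. Up to that iteration, and for $k\le K$,
\[
(cm)^k/(L\sqrt d)\le s_k\le(Cm)^kL/\sqrt d .
\]
Hence $\tau=\{1/2+o(1)\}K$. Condition \eqref{cone} holds at $\tau$, and $s_\tau\le Cm^{0.4}$. In particular, $|e_j^\tau|\le Cm^{-0.1}\ell_j$. By Lemma \ref{l5}(ii) and Step 1,
\begin{equation}\label{spikes}
\text{at least $ch/K$ peaks satisfy }v_j^\tau\le-m^9 .
\end{equation}

\medskip\noindent\emph{Step 3: the ordinary times become level.}
Put $s=s_\tau$ and let $j\in J_0$.

Suppose first that $s\le m^{-0.4}$. By \eqref{s2}, $|\Av_j(\bar a)|\le CL/m=o(s)$. So \eqref{pert} gives $\Av_j(a)\asymp s$. It also gives
\[
\max(cs,\ cm^{-1/2}-Cs)\le\{\Av_j(a^2)\}^{1/2}\le C(s+m^{-1/2}).
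\]
Thus $\Av_j(a^2)\asymp s^2+1/m$, and $v_j^{\tau+1}\asymp s/(s^2+1/m)$.

Suppose next that $s>m^{-0.4}$. By \eqref{s1} and \eqref{cone}, every subject has
\[
\sum_{\Omega_i\cap J_0}v_l^\tau\asymp ms,\qquad \sum_{\Omega_i\cap J_0}(v_l^\tau)^2\asymp m(1+s^2).
\]
The last lower bound uses the $m/10$ ordinary times with $\xi_l\ge1$. So plain subjects have $a_i\asymp a_*$, where $a_*=s/(1+s^2)$. Every subject has $|a_i|\le Ca_*+(3L/g_i)^{1/2}\le Ca_*$. Therefore $v_j^{\tau+1}\asymp1/a_*$.

In both cases, the ordinary coordinates of $v^{\tau+1}$ lie in $[\beta,C\beta]$ for some $0<\beta\le C\sqrt m$. By Fact I, $v^{\tau+2}$ is level at a height of at most $C\sqrt m$.

At iterations $\tau$ and $\tau+1$, all ordinary coordinates are at most $m$ in size. By Fact II, each peak in \eqref{spikes} changes by a factor $1+o(1)$ in each of these two iterations. All these peaks are therefore reversed at iteration $\tau+2<K$. \qed

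\subsection{Completion of the Proof}

By (D1), every pair of times is observed together, and all observed values are nonzero. The data thus determine the ratios $\psi_j/\psi_l$ for any matrix of rank one that agrees with them. Every subject has an observation, so that matrix is $X$.

Changing the sign of $\xi$ does not change the fits. By Lemmas \ref{l3} and \ref{l4}, we may therefore assume that, for all $k\ge K-1$, the vector $v^k$ is level at a height $\beta_k$, and that a fixed set of at least $ch/K$ peaks is reversed. Consecutive heights differ by a factor within $10^{-3}$ of one.

At least half of the subjects have no peak in $\Omega_i$. Each of them has $a_i(v^k)\ge0.99/\beta_k$. At a reversed peak $j$, both $a_i(v^k)v_j^k$ and $a_i(v^k)v_j^{k+1}$ are then at most $-9m$, whereas $\psi_j>0$. After multiplication by $\alpha_i$, these are the fitted values at half-steps $2k+1$ and $2k+2$. Hence every fit from half-step $2K$ onward has
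\[
\Err^2\ \ge\ c\,m^2\,\frac{h}{Kd}\ \ge\ \frac{c\,m}{(\log d)^{3/2}}\ \ge\ \sqrt m .
\]
This proves Theorem \ref{t2}. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Annals of Probability} 44, 2479--2506.
\item Cai, C., Li, G., Chi, Y., Poor, H. V. and Chen, Y. (2021). Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. \emph{Annals of Statistics} 49, 944--967.
\item Chandrasekher, K. A., Lou, M. and Pananjady, A. (2022). Alternating minimization for generalized rank one matrix sensing: sharp predictions from a random initialization. arXiv preprint.
\item Chen, Y., Chi, Y., Fan, J. and Ma, C. (2019). Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. \emph{Mathematical Programming} 176, 5--37.
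\item Ding, L. and Chen, Y. (2020). Leave-one-out approach for matrix completion: primal and dual analysis. \emph{IEEE Transactions on Information Theory} 66.
\item Florescu, L. and Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. \emph{Conference on Learning Theory}.
\item Gamarnik, D. and Misra, S. (2016). A note on alternating minimization algorithm for the matrix completion problem. \emph{IEEE Signal Processing Letters} 23.
\item Ge, R., Jin, C. and Zheng, Y. (2017). No spurious local minima in nonconvex low rank problems: a unified geometric analysis. arXiv:1704.00708.
\item Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. \emph{SIAM Journal on Matrix Analysis and Applications} 32, 1149--1165.
\item Hall, P., M\"uller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. \emph{Annals of Statistics} 34, 1493--1517.
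\item Hardt, M. (2014). Understanding alternating minimization for matrix completion. \emph{IEEE Symposium on Foundations of Computer Science}.
\item Jain, P., Netrapalli, P. and Sanghavi, S. (2013). Low-rank matrix completion using alternating minimization. \emph{ACM Symposium on Theory of Computing}. arXiv:1212.0467.
\item James, G. M., Hastie, T. J. and Sugar, C. A. (2000). Principal component models for sparse functional data. \emph{Biometrika} 87, 587--602.
\item Kim, D. and Chung, H. W. (2023). Rank-1 matrix completion with gradient descent and small random initialization. \emph{Advances in Neural Information Processing Systems}.
\item Lee, K. and St\"oger, D. (2023). Randomly initialized alternating least squares: fast convergence for matrix sensing. \emph{SIAM Journal on Mathematics of Data Science} 5. arXiv:2204.11516.
\item Ma, C., Wang, K., Chi, Y. and Chen, Y. (2020). Implicit regularization in nonconvex statistical estimation. \emph{Foundations of Computational Mathematics} 20, 451--632.
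\item Ma, J. and Fattahi, S. (2024). Convergence of gradient descent with small initialization for unregularized matrix completion. \emph{Conference on Learning Theory}.
\item Nie, Y., Yang, Y. and Cao, J. (2018). Recovering the underlying trajectory from sparse and irregular longitudinal data. arXiv:1809.06462.
\item Peng, J. and Paul, D. (2009). A geometric approach to maximum likelihood estimation of the functional principal components from sparse longitudinal data. \emph{Journal of Computational and Graphical Statistics} 18, 995--1015.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
\item Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{Journal of the American Statistical Association} 100, 577--590.
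\item Zhou, H., Wei, D. and Yao, F. (2022). Theory of functional principal component analysis for discretely observed data. arXiv:2209.08768.
\end{list}

\end{document}
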